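# The Sample Size Required to Break the Curse of Horizon in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling with marginal state ratios escapes the curse of horizon when an oracle supplies the ratios. We determine, for every finite-horizon Markov decision process and every pair of Markov policies, when the curse can be escaped without an oracle or a model. The answer is a quantile $K$ of one explicit random variable: the largest conditional importance weight of a window of the target trajectory, capped by the inverse logging probability of each state inside the window. Up to factors polynomial in the horizon and accuracy, every estimator needs $K$ trajectories, even if it knows the dynamics of all but one small feature of the state. A single conditional importance sampling estimator, with no tuning, needs at most $K^2$. Both exponents are attained. We also find the sample size of that estimator on every instance, up to the same factors. In regular long-horizon problems the bounds meet, and the optimal exponent is the smaller of the divergence between the policies and the entropy of the state.

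## 1 Introduction

Off-policy evaluation uses trajectories logged under one policy to estimate the value of another. Importance sampling (IS) and its per-decision version (PDIS) need no model (Precup et al., 2000), but their weights can grow exponentially with the horizon. Stationary importance sampling (SIS) replaces these weights by ratios of state distributions (Hallak & Mannor, 2017; Liu et al., 2018).

Liu, Bacon and Brunskill (2020) placed all three in the framework of conditional importance sampling. They gave sufficient conditions under which IS has exponential variance while SIS, with oracle ratios, has polynomial variance. They also asked for better conditioning statistics and for lower bounds on this class of estimators. Behind these questions lies a more basic one. If nobody supplies the ratios, in which problems does the Markov property remove the curse of horizon?

We give a necessary and sufficient condition. *The target trajectory must return to a frequently logged state before its importance weight becomes superpolynomial.* Bounded marginal ratios cannot replace this condition.

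Section 4 conditions on the transition counts of the whole data set, which needs no oracle and is optimal in a natural class of unbiased estimators. Section 5 finds the sample size of this estimator and proves a lower bound for all estimators. Both results hold on every instance, with discrete, continuous or mixed states and no mixing assumption. The lower bound remains valid far beyond the birthday threshold, where the data already contain many repeated states. This is what yields the exact exponents of Section 6.

## 2 Notation and Problem Setting

An MDP $M$ has horizon $T\ge2$, standard Borel state and action spaces, a fixed initial state $s_1$, and time-dependent transition kernels. A random initial state costs one extra step. States carry their time index, and $s_{T+1}$ is a fixed terminal state. Rewards satisfy $0\le r_t(s_t,a_t)\le \bar r_t$ with $\sum_t\bar r_t\le1$. This covers average, normalized discounted and terminal rewards.

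The behavior policy $\mu$ and target policy $\pi$ are Markov and known, with $\pi\ll\mu$. We observe $n$ independent trajectories under $\mu$ and estimate $v^\pi=\mathbb E_\pi\sum_t r_t$. Expectations without a subscript refer to $\mu$. Write
$$\rho_t=\frac{\pi(a_t|s_t)}{\mu(a_t|s_t)},\qquad \rho_{k:t}=\prod_{u=k}^t\rho_u .$$

Let $d^\mu(s)$ be the *probability* of visiting $s$ under $\mu$. It is zero for a continuously distributed state. Let $d^\mu(s|z)$ be that probability starting from $z$, with $d^\mu(z|z)=1$. Define $d^\pi$ likewise. Let $\omega(s_k)$ be the density of the law of $s_k$ under $\pi$ with respect to its law under $\mu$. The conditional weight of the window $[k,t]$ is
$$w_{k:t}=\mathbb E[\rho_{1:t}\mid s_k,a_k,\dots,s_t,a_t]=\omega(s_k)\,\rho_{k:t}.$$
Thus PDIS uses $w_{1:t}$ and SIS uses $w_{t:t}$.

An estimator designed for a single MDP can have $\omega$ built in. An instance-wise lower bound therefore needs a neighborhood of the instance.

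**Definition 1 (extension).** A *$B$-extension* of $M$ adds to the state a tag from a finite set, with a fixed initial value. The policies ignore the tag, and the original state evolves as in $M$. Each new tag is drawn from a law that depends on the old tag and on $(s_t,a_t,s_{t+1})$, and that gives every value probability at least $1/B$. Rewards may depend on the tag and are arbitrary, subject to the normalization above.

The tag is observed. An extension leaves the law of $(\rho_t)_t$ unchanged, and changes $d^\mu$ and $\omega$ by a factor of at most $B$. So if $M$ has polynomially bounded SIS weights, then oracle SIS has polynomial variance on all extensions with polynomial $B$.

## 3 Counterexamples

One might expect the sample size to be set by the larger of the SIS weight and the number of states. Two examples show otherwise. Details are in Appendix A.

**Example 1.** There are two steps with $R$ actions each. The behavior policy is uniform and the target is deterministic. The middle state is uniform on $S\le R^2$ values. The IS weight is $R^2$ and the SIS weight is $R$. About $n/R$ first steps and $n/R$ second steps agree with the target, and two of them can be joined only at a common state. This suggests the sample size $R\sqrt S$, which Theorem 1 confirms for conditional importance sampling.

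**Example 2.** The first step has one action and enters one of $S\ge64$ parallel chains uniformly. Each later step has $S$ actions and stays in the chain. The behavior policy is uniform, the target always takes the first action, and $2^T\ge16S$. The SIS weights are at most $S$, and every state has probability at least $1/S$. Nevertheless, if $n\le S^2/8$, every estimator errs by at least $1/6$ with probability at least $3/8$ on some $2T$-extension.

## 4 Conditional Importance Sampling without an Oracle

The *counts* are the multiset of logged transitions $(s_t,a_t,r_t,s_{t+1})$. The *empirical chain* starts at $s_1$ and, at each state, follows a uniformly chosen logged transition out of that state. Write $\hat{\mathbb E}$ for its expectation and define
$$\hat v_{\rm CIS}=\hat{\mathbb E}\Big[\sum_t\rho_{1:t}r_t\Big].$$
To compute it, run PDIS, but before each step average the weights of the trajectories that occupy the same state. On finite state spaces this is the marginalized estimator of Xie, Ma and Wang (2019). If no state after the first is repeated, it is PDIS.

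A law on trajectories is *Markov* if each transition depends on the past only through the current state. A statistic $h$ is *Markov-unbiased* for a function $g\ge0$ of the trajectory if $\mathbb E_\nu h=\mathbb E_\nu g$ for every finitely supported Markov law $\nu$. When $g=\sum_t\rho_{1:t}r_t$, we call $h$ a *Markov-unbiased estimator*. Examples are PDIS and its conditional expectation given any sufficient statistic.

**Lemma 1.** *The statistic $\hat{\mathbb E}g$ is unbiased for $g$ under every Markov law. Every integrable Markov-unbiased statistic $h$ for $g$ satisfies $\mathbb E[h\mid\text{counts}]=\hat{\mathbb E}g$.*

This is a Lehmann–Scheffé argument. By Jensen's inequality, $\hat v_{\rm CIS}$ has the smallest risk among Markov-unbiased estimators, in every MDP and for every convex loss. In particular it never has larger variance than PDIS. Oracle SIS lacks this property (Liu et al., 2020).

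## 5 Finite-Horizon Analysis

Our first quantity looks at one window at a time.

**Definition 2.** With $1/0=\infty$, let
$$\kappa=\max_{k\le t}\ \min\Big\{w_{k:t},\ \frac1{d^\mu(s_{k+1})},\dots,\frac1{d^\mu(s_t)}\Big\}.$$
For $\varepsilon\in(0,1)$, let $K(\varepsilon)=\min\{x\ge1:\mathbb P_\pi(\kappa>x)\le\varepsilon\}$.

So $\kappa$ is large when a large weight accumulates while the trajectory passes only through rare states.

The second quantity accounts for the cost of joining windows. Fix a set $Z\ni s_1$ of states, called *anchors*. Cutting a trajectory at its anchors gives *segments* $\sigma_1,\sigma_2,\dots$ that start at anchors $z_1,z_2,\dots$. Let $\rho(\sigma)$ be the product of the ratios along $\sigma$. For a nonempty set $I$ of segments put
$$W_I=\prod_{i\in I}\frac{d^\pi(z_i\mid z_i^-)}{d^\mu(z_i)}\,\rho(\sigma_i),$$
where $z_i^-$ is the last state of the preceding segment in $I$, or $s_1$ if there is none. For a single segment, $W_I$ is its conditional weight.

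**Definition 3.** $N(\varepsilon)$ is the infimum of those $x\ge1$ for which some anchor set $Z$ satisfies $d^\mu\ge1/x$ on $Z$ and
$$\mathbb P_\pi\big(W_I>x^{|I|}\text{ for some }I\big)\le\varepsilon .$$

**Lemma 2.** *We have $N(2\varepsilon)\le TK(\varepsilon)^2/\varepsilon$. Passing to a $B$-extension multiplies $N(\varepsilon)$ by at most $B$.*

**Theorem 1 (Sample size of conditional importance sampling).** *For all $M,\mu,\pi,n$ and $\varepsilon\in(0,1)$,*
$$\mathbb E|\hat v_{\rm CIS}-v^\pi|\le2\varepsilon+11\,T\sqrt{N(\varepsilon)/n}.$$
*Conversely, let $n<\varepsilon^2N(\varepsilon)/(64T^3)$, and let the only reward be $r_T=1$. Then every Markov-unbiased estimator $h$ has $\mathbb E|h-v^\pi|\ge\varepsilon$.*

The estimator is not told $Z$, yet it performs as if it knew the best choice.

*Proof Sketch.* By Lemma 1, the upper bound may be proved for an estimator that joins trajectories only at anchors. Two joined paths that share the segments $I$ contribute in proportion to $W_I$ to its variance. For the converse, the total weight is the likelihood ratio for detecting one target trajectory planted in the counts. A large $W_I$ gives that trajectory away. $\square$

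We now allow any estimator, including self-normalized, doubly robust and model-based ones.

**Theorem 2 (Lower bound for all estimators).** *Fix any $M,\mu,\pi$ and $\varepsilon\in(0,1)$, and let*
$$n<\frac{\varepsilon K(\varepsilon)}{360\,T^3}.$$
*There is $B=O\big(T^7\varepsilon^{-1}\log^3(Tn/\varepsilon)\big)$ such that every estimator, even one that knows $M$, errs by at least $\varepsilon/(12T^2)$ with probability at least $3/8$ on some $B$-extension of $M$.*

*Proof Sketch.* The tag carries a randomly masked sign through a costly window, and the sign determines the reward. The sign can be recovered only if the logged transitions connect the two ends of the window. Such a connection may switch between trajectories and may run backward in time. We show that the total weight of all connections is comparable to that of the connections with no switch. $\square$

Suppress polynomial factors in $T$, $1/\varepsilon$ and $\log K$, and polynomial changes of accuracy. The minimax sample size $n^*$ over extensions of any instance then satisfies
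$$K\ \lesssim\ n^*\ \lesssim\ N\ \lesssim\ K^2 .$$
Example 2 has $K=S$ and $n^*\gtrsim K^2$. Corollary 2 below gives instances with $n^*=K^{1+o(1)}$. Neither exponent can therefore be improved.

## 6 Asymptotic Analysis

Consider a sequence of instances $(M_T,\mu_T,\pi_T)$ with growing horizon.

**Corollary 1 (When the curse can be broken).** *The following are equivalent.*

1. *$K(\varepsilon)$ is bounded by a polynomial in $T$ and $1/\varepsilon$.*
2. *With a number of trajectories polynomial in $T$, $B$ and $1/\varepsilon$, the estimator $\hat v_{\rm CIS}$ has error below $\varepsilon$ with probability at least $2/3$ on every $B$-extension.*
3. *Some estimator, which may depend on $M_T$, $B$ and $\varepsilon$, has this guarantee.*

For regular instances we obtain the exact exponential rate.

**Corollary 2 (Exact exponent).** *Suppose that $\rho_t\le e^{o(T)}$ uniformly and that, in $\mathbb P_\pi$-probability,*
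$$\frac1T\log\rho_{1:T}\to c_\rho\in(0,\infty),\qquad \frac1T\log\frac1{d^\mu(s_t)}\to c_s\in(0,\infty],$$
*where the second limit holds for both the minimum and the maximum over $2\le t\le T$. Let $n=\lceil e^{cT}\rceil$ with $c>0$.*

1. *If $c>\min\{c_\rho,c_s\}$, then $\mathbb E|\hat v_{\rm CIS}-v^\pi|\to0$, uniformly over $B$-extensions for any polynomial $B$.*
2. *If $c<\min\{c_\rho,c_s\}$ and $T$ is large, every estimator errs by at least $1/24$ with probability at least $3/8$ on some $O(T^8)$-extension.*

In such problems the Markov property exchanges the curse of horizon for the curse of dimension, and offers nothing in between.

For example, suppose the states have densities, the target chain is ergodic, $\log\rho_t$ is bounded, and the policies differ. Then $c_s=\infty$, and $c_\rho$ is the average of $D_{\rm KL}(\pi\|\mu)$ under the target's stationary law. No estimator improves on the exponent $c_\rho$, which PDIS already attains. This is so even when oracle SIS has polynomial variance on every MDP involved.

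## 7 Related Work

Conditional importance sampling was developed by Liu et al. (2020) and Rowland et al. (2020). Xie et al. (2019) and Yin and Wang (2020) give sharp tabular error bounds once the sample is large enough to visit every relevant state. Kallus and Uehara (2020) give efficiency bounds as $n\to\infty$. Our results locate the sample size at which estimation becomes possible at all. For ordinary IS, Chatterjee and Diaconis (2018) showed that this size is governed by the target law of the likelihood ratio. That is the case $Z=\{s_1\}$ of Definition 3. Ma et al. (2022) give instance-dependent minimax risks for bandits.

Van der Laan and Kallus (2026) show that a realizable class of occupancy ratios can replace the oracle. This is consistent with Theorem 2, where the ratios depend on one unknown sign per rare state and tag, and so form a very large class.

Joining logged transitions appears in Fonteneau et al. (2013) and Mandel et al. (2016). Importance sampling between frequently reached states is the basis of the online algorithm of Jia et al. (2023). Randomly hidden labels drive the lower bounds of Foster et al. (2022), Jia et al. (2024) and Krishnamurthy et al. (2025). Those bounds concern function approximation and choose a state space far larger than the sample. Theorem 2 takes the MDP and its state probabilities as given.

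Two ideas come from probability theory. Definition 3 is modeled on the spread condition for expectation thresholds (Frankston et al., 2021). Bounding the information about a masked sign by a connection probability is the information-percolation method (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). We use no theorem from these works.

## 8 Discussion

Without prior knowledge, the Markov property helps through revisited states, and a single conditional estimator extracts this help up to a polynomial loss. Bounded marginal ratios describe what an oracle can do, while $K$ and $N$ describe what can be done from data.

Several questions remain. For unrestricted estimators, we have not located $n^*$ between $K$ and $N$ on every instance. Our extensions are time-dependent, so the lower bound does not cover an evaluator who may assume that the tag dynamics are time-homogeneous. We have also assumed a known behavior policy.

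## A Details of Counterexamples

In Example 1, a target trajectory whose middle state is not an anchor has one segment, of weight $R^2$. If the middle state is an anchor, the values of $W_I$ are $R$, $R$ and $R^2S$. Since $S\le R\sqrt S\le R^2$, we get $N(\varepsilon)=R\sqrt S$.

In Example 2, draw independent uniform signs $\eta(s)$, fix $\theta=\pm1$, and let the tag be a sign $b$. Call $b\eta(s)$ the hidden sign, and take it to be $+1$ at $s_1$. With probability $1-1/T$, a target action preserves the hidden sign. In all other cases the new tag is uniform. The only reward is at time $T$. It equals $(1+\theta b\eta(s_T))/2$ for the target action and $1/2$ otherwise. Thus $v^\pi=\frac12+\frac\theta2(1-1/T)^{T-1}$, and $|v^\pi-\frac12|\ge1/6$.

By the sign-flipping argument of Appendix C.3, Step 3, the data carry no information about $\theta$ unless some chain has the target action logged at all $T-1$ times. A chain has more than $S/2$ visitors with probability at most $(e/4)^{S/2}$. Otherwise, each time is covered independently with probability at most $1/2$. The two laws of the data are therefore within total variation $S((e/4)^{S/2}+2^{1-T})\le1/4$, which gives the claim.

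## B Proof of Lemma 1

Under any Markov law the data can be generated in two stages. First generate the counts forward in time, drawing one independent transition for each visitor of each state. Then, again forward in time, deal the transitions out of each state to its visitors uniformly at random. Exchangeability shows that this produces the correct law.

The second stage does not depend on the Markov law, and under it the first trajectory $\tau^1$ follows the empirical chain. Hence
$$\hat{\mathbb E}g=\mathbb E[g(\tau^1)\mid\text{counts}],\tag{1}$$
which proves unbiasedness.

Let $\bar h$ be the average of $h$ over the second stage. Fix a data set, and give each distinct transition $e$ in it a weight $\vartheta_e>0$. On paths made of these transitions, the law proportional to $\prod_t\vartheta_{e_t}$ is Markov. Under it, a count vector $\mathbf c$ has probability proportional to $m_{\mathbf c}\vartheta^{\mathbf c}$, where $m_{\mathbf c}>0$ is the number of data sets with those counts. Unbiasedness gives
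$$\sum_{\mathbf c}m_{\mathbf c}\,(\bar h-\hat{\mathbb E}g)(\mathbf c)\,\vartheta^{\mathbf c}=0\quad\text{for all }\vartheta>0 .$$
Every coefficient of this polynomial vanishes, so $\bar h=\hat{\mathbb E}g$. $\square$

## C Proofs for the Finite-Horizon Analysis

### C.1 Proof of Lemma 2

Let $K=K(\varepsilon)$ and $Z=\{s:d^\mu(s)\ge1/K\}$, so that $|Z|\le TK$. The interior states of a segment have $1/d^\mu>K$. On the event $\kappa\le K$, each segment therefore has $d^\pi(z_i)\rho(\sigma_i)/d^\mu(z_i)\le K$.

The target visits an anchor with $d^\pi(z)<\varepsilon/(TK)$ with probability at most $\varepsilon$. So with probability at least $1-2\varepsilon$, every factor of every $W_I$ is at most $TK^2/\varepsilon$.

In an extension, use all tagged copies of the anchors. The numerators of $W_I$ do not increase, and each denominator shrinks by a factor of at most $B$. $\square$

### C.2 Proof of Theorem 1

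**Upper bound.** Let $x$ and $Z$ satisfy Definition 3, and put $\zeta=xT^2/n$. We show that for every function $f$ of the trajectory with values in $[0,1]$,
$$\mathbb E\big|\hat{\mathbb E}[\rho_{1:T}f]-\mathbb E_\pi f\big|\le2\varepsilon+11\sqrt\zeta.\tag{2}$$
This suffices. The average of $\rho_u$ over the visitors of a state has conditional mean one. So $\hat{\mathbb E}[\rho_{1:t}r_t]$ is the conditional expectation of $\hat{\mathbb E}[\rho_{1:T}r_t]$ given the first $t$ transitions of all trajectories. Apply Jensen's inequality and (2) with $f=r_t/\bar r_t$, sum over $t$, and let $x\downarrow N(\varepsilon)$.

The left side of (2) is at most $2$, so assume $\zeta\le1/4$. Form $T$ disjoint batches of $m=\lfloor n/T\rfloor\ge n/(2T)$ trajectories. For an anchor $z$ of time $k$, let $n_z$ be the number of trajectories in batch $k$ that visit $z$.

Define a random walk on the data. At an anchor $z$ with $n_z\ge1$, it moves to one of these $n_z$ trajectories, chosen uniformly. Everywhere else it follows its current trajectory. Its choices never look ahead, so the walk has the law of a logged trajectory under every Markov law. Hence
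$$h=\mathbb E[(\rho_{1:T}f)(\text{walk})\mid\text{data}]$$
is Markov-unbiased for $\rho_{1:T}f$. By Lemma 1 it is enough to prove (2) for $h$.

*Truncation.* Call $z$ *good* if $n_z\ge m\,d^\mu(z)/2$. By Chebyshev's inequality this fails with probability at most $4x/m$. Let $\mathcal F$ be generated by the time-$k$ states of batch $k$, for all $k$. Given $\mathcal F$, each anchor $z$ has $n_z$ labeled segments. All of these are independent, and each has the law of a segment from its anchor under $\mu$.

Let $G$ be the set of trajectories that visit only good anchors and have $W_I\le x^{|I|}$ for all $I$. Define $h_G$ like $h$, with $f1_G$ in place of $f$. Then $0\le h_G\le h$ and $\mathbb E[h_G\mid\mathcal F]=\mathbb E_\pi[f1_G]$. Also $\mathbb E\,\mathbb P_\pi(G^c)\le\varepsilon+4Tx/m\le\varepsilon+8\zeta$. Therefore
$$\mathbb E|h-\mathbb E_\pi f|\le2(\varepsilon+8\zeta)+\sqrt{\mathbb E\,{\rm Var}(h_G\mid\mathcal F)}.\tag{3}$$

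*Variance.* Condition on $\mathcal F$. For a time-ordered sequence $C$ of labels, let $X_C=\prod_i\rho(\sigma_i)/n_{z_i}$ if its segments join into a complete trajectory, and $X_C=0$ otherwise. Put $Y_C=X_Cf1_G$, so that $h_G=\sum_CY_C$. Sequences with no common label give independent terms. Thus the variance is at most the sum of $\mathbb E[Y_CX_{C'}]$ over pairs that share a label.

Fix $C$ and its segments, and sum over those $C'$ that share exactly the segments $I$. The other segments of $C'$ are independent of those of $C$. For a segment $\sigma$ from $z$, the mean of $\rho(\sigma)1\{\sigma\text{ ends at }z'\}$ is the target probability that the next anchor is $z'$. The average over labels has total weight at most one. So the unshared stretch before $z_i$ contributes at most $d^\pi(z_i|z_i^-)$, and the final stretch contributes at most one. When $Y_C>0$, the sum is therefore at most
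$$\prod_{i\in I}\frac{d^\pi(z_i|z_i^-)\rho(\sigma_i)}{n_{z_i}}\le\Big(\frac2m\Big)^{|I|}W_I\le\Big(\frac{2x}m\Big)^{|I|}.$$
Since $\sum_C\mathbb EY_C\le1$, the variance is at most $(1+2x/m)^T-1\le e^{4\zeta}-1\le8\zeta$. Now (3) gives the bound $2\varepsilon+16\zeta+\sqrt{8\zeta}\le2\varepsilon+11\sqrt\zeta$.

**Lower bound.** Here $v^\pi=1$, and by Lemma 1 it suffices to treat $\hat v_{\rm CIS}=\hat{\mathbb E}\rho_{1:T}$. Let $\mathbb Q$ be the law of the data when $\tau^1$ is drawn under $\pi$ and the other trajectories under $\mu$. By (1), every event $E$ determined by the counts satisfies
$$\mathbb E|\hat v_{\rm CIS}-1|\ge2\,\mathbb E[(\hat v_{\rm CIS}-1)1_E]=2\big(\mathbb Q(E)-\mathbb P(E)\big).\tag{4}$$

Put $x_0=4nT/\varepsilon$, $Z=\{s:d^\mu(s)\ge1/x_0\}$ and $x=16T^2x_0/\varepsilon$. By assumption, $x<N(\varepsilon)$. The formula for $W_I$ defines a weight $W$ for any time-ordered tuple of nonoverlapping segments. Let $E$ be the event that the logged transitions form such a tuple, of some length $l\ge1$, with $W>x^l$ and with every interior state visited exactly once.

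Under $\mathbb Q$, the trajectory $\tau^1$ has a tuple with $W>x^l$ with probability above $\varepsilon$. Another trajectory meets one of its non-anchor states with probability at most $nT/x_0=\varepsilon/4$. Hence $\mathbb Q(E)\ge3\varepsilon/4$.

On $E$, each segment of the tuple lies within one logged trajectory. Fix the $l$ starting times, and choose these trajectories in order. An unused trajectory can be chosen in at most $n$ ways, and it visits $z_i$ with probability $d^\mu(z_i)$. A used one can be chosen in at most $T$ ways, and it visits $z_i$ with conditional probability at most $1\le x_0d^\mu(z_i)$. Under $\mathbb P$, the expected counting measure of tuples is therefore at most
$$(2Tx_0)^l\prod_i d^\mu(z_i)\,\mathbb P_\mu(d\sigma_i\mid z_i).$$
The integral of $W$ against the product is the target probability of being at anchors at the $l$ given times, which is at most one. Markov's inequality gives
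$$\mathbb P(E)\le\sum_{l\ge1}\binom Tl\Big(\frac{2Tx_0}x\Big)^l\le e^{\varepsilon/8}-1\le\varepsilon/4 .$$
Substituting in (4) completes the proof. $\square$

### C.3 Proof of Theorem 2

**Lemma 3.** *Fix $k\le t$ and $q\in(0,1]$, and put $x=360Tn/q$. Call a state rare if $d^\mu(s)\le1/x$. Suppose that*
$$\mathbb P_\pi\big(w_{k:t}\ge x\text{ and }s_{k+1},\dots,s_t\text{ are rare}\big)\ge q .$$
*Then every estimator errs by at least $q/12$ with probability at least $3/8$ on some $B$-extension, where $B=O(T^5q^{-1}\log^3x)$.*

Theorem 2 follows with $q=\varepsilon/T^2$. Indeed $x<K(\varepsilon)$, so $\mathbb P_\pi(\kappa>x)>\varepsilon$, and there are at most $T^2$ windows.

*Proof of Lemma 3.* Set
$$\lambda=\frac{2eT}q,\quad L=\lceil T\log(x/e)\rceil,\quad D=\lfloor T\log\lambda\rfloor,\quad J=\lceil\log_2(12n)\rceil,\quad F=\lceil2\lambda TJ\rceil .$$

**Step 1: a finite record of the weight.** Let $\rho'_k=w_{k:k}$ and $\rho'_u=\rho_u$ for $u>k$. Put $\xi_u=\lfloor T\log\rho'_u\rfloor$, allowing $-\infty$. A *score* is a pair $(\ell,\delta)\in\{0,\dots,L\}\times\{0,\dots,D\}$, and $\ell$ is its *level*. Its update at time $u$ is
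$$\ell'=\min\{L,\ \ell+(\xi_u-\delta)^+\},\qquad\delta'=(\delta-\xi_u)^+ .$$
The update *fails* if $\delta'>D$. We always have $\ell'\ge\ell$ and $\ell'-\delta'\le\ell-\delta+\xi_u$. So along any run of successful updates whose ratios $\rho'_u$ have product $R$,
$$0\le\text{increase in level}\le T\log R+D\le T\log(\lambda R).\tag{5}$$

Start from $(0,0)$ at time $k$. Then $\ell$ is the running maximum of the partial sums of $\xi$, capped at $L$, and $\delta$ is the distance of the current sum below the uncapped maximum.

Under $\mathbb P_\pi$, the reciprocal of the product of the $\rho'_u$ from any starting time is a nonnegative supermartingale of mean at most one. By Ville's inequality and a union bound, with probability at least $1-q/2$ every subwindow of $[k,t]$ has product at least $q/(2T)$. Rounding loses less than $T$ in total, so then no update fails. If also $w_{k:t}\ge x$, the final level is $L$. Hence, with target probability at least $q/2$, the states $s_{k+1},\dots,s_t$ are rare, all updates succeed, and the final level is $L$.

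**Step 2: the extensions.** A tag has three parts: a *lane* in $\{1,\dots,F\}$, a *status* that is either blank or a score, and a sign $b$. A *node* is a triple (state, lane, score) whose state is rare and has time in $(k,t]$.

Partition the states of each time into countably many cells. Each atom, meaning a state with $d^\mu(s)>0$, is a cell. The remaining states are divided so finely that, with probability at least $11/12$, no two logged trajectories share one of these non-atomic cells. Draw independent uniform signs indexed by (cell, lane, score). They define a mask $\eta(v)$ for each node $v$. Fix $\theta\in\{-1,1\}$.

A trajectory at node $v$ with sign $b$ has *hidden sign* $b\eta(v)$. At time $k$, every trajectory is regarded as being at a special vertex, the *source*, with score $(0,0)$ and hidden sign $+1$. Each new tag is drawn as follows.

- The lane is always fresh and uniform.
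- With probability $1/T$, the status and sign are also fresh and uniform.
- Otherwise, suppose the trajectory is at the source or a node, its update succeeds, and the next state, new lane and updated score form a node. It then *carries* to that node, and the new sign preserves the hidden sign.
- In all other cases the status is blank and the sign is uniform.

This is a $B$-extension with $B=2TF((L+1)(D+1)+1)$, which has the stated order.

The only reward is at time $t$. A trajectory *exits* if it is then at the source or a node and its update succeeds with level $L$. In that case its reward is $(1+\theta\cdot\text{hidden sign})/2$. Otherwise its reward is $1/2$.

A hidden sign that was not carried from the source is a fair coin, independent of the states, actions, lanes and statuses. Thus, for every mask,
$$v^\pi=\tfrac12+\tfrac12\theta q',\qquad q'\ge\tfrac q2(1-1/T)^{T-1}\ge q/6,$$
where $q'$ is the target probability of carrying from the source to an exit.

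**Step 3: reduction to connectivity.** Reveal to the estimator which transitions are carries. The *skeleton* of the data consists of everything except signs and rewards. Its law does not depend on $\theta$ or $\eta$.

Form an undirected multigraph on the source, the logged nodes and a *sink*. Each carry is an edge, and each exit is an edge to the sink. Suppose that no non-atomic cell is shared and that the source and sink are disconnected. Flip $\theta$, and flip $\eta$ on the component of the sink. This preserves the law of the mask and changes no observed sign or reward. Given such a skeleton, the data therefore have the same law for both values of $\theta$.

Steps 4 and 5 show that the source and sink are connected with probability at most $1/6$. The two laws of the data, averaged over masks, are then within total variation $1/4$. An estimate with error below $q/12$ identifies $\theta$. Such an estimate must therefore fail with average probability at least $3/8$, which proves the lemma.

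**Step 4: decomposing a connection.** Take a simple path from source to sink. Each edge belongs to one logged trajectory. Cut the path at the nodes where this trajectory changes, called *switches*, and let their times in path order be $t_1,\dots,t_j$.

Piece $i$, for $0\le i\le j$, lies on a trajectory $\iota_i$ and runs either forward or backward in time. The first and last pieces run forward. Because the path is simple,

$(*)$ two pieces on the same trajectory occupy disjoint closed time intervals.

Define the *weight* of a path as the product of the ratios $\rho'_u$ over its forward pieces. The level goes from $0$ to $L$, and backward pieces cannot raise it. By (5), one of two cases holds:

- $j<J$, and the weight is at least $x\lambda^{-j-1}/e$;
- the path stopped at its $J$th switch has weight at least $\lambda^{-J}$.

In the second case we keep $\iota_J$ as a piece of length zero.

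The *pattern* of a path with $j\le J$ switches consists of the switch times and of which $\iota_i$ coincide. Each $\iota_i$ is either new or one of $\iota_0,\dots,\iota_{i-2}$. So there are at most $(TJ)^j$ patterns. An *occurrence* of a pattern obeying $(*)$ is a choice of logged trajectories, with the prescribed coincidences, such that $\iota_{i-1}$ and $\iota_i$ have the same rare state and the same lane at time $t_i$, for every $i$. Its weight is defined as above.

Step 5 shows that the expected total weight of the occurrences of a pattern is at most $nF^{-j}$. Markov's inequality then bounds the connection probability by
$$\sum_{j<J}\frac{e\lambda n}x\Big(\frac{\lambda TJ}F\Big)^j+n\Big(\frac{\lambda TJ}F\Big)^J\le\frac{2e\lambda n}x+n2^{-J}\le\frac1{12}+\frac1{12}.$$

**Step 5: the weight of a pattern.** For $j=0$ the expected total weight is $n\,\mathbb Ew_{k:t}=n$. Let $j\ge1$. By $(*)$, the lane conditions involve $2j$ distinct lane variables, so they contribute exactly $F^{-j}$. It remains to bound the contribution of the original states and actions by $n$.

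Two independent trajectories almost surely meet only at atoms. We therefore sum over rare atoms $y_1,\dots,y_j$, the states at the switches. On each trajectory, list its switches in time order and apply the Markov property. Charge a factor $n$ to its earliest switch, for the choice of the trajectory. A final piece to the sink integrates to one, since by $(*)$ that trajectory has no later switch. This gives the upper bound
$$\sum_{y_1,\dots,y_j}\ \prod_{i=1}^j\alpha_i\beta_i ,$$
where $\alpha_i$ and $\beta_i$ are the factors for the arrival at $y_i$ of $\iota_{i-1}$ and of $\iota_i$, respectively.

The stretch of $\iota_i$ that ends at time $t_i$ carries no likelihood ratio, because by $(*)$ it is either the backward piece $i$ or lies outside the path. Hence
$$\beta_i=n\,d^\mu(y_i)\quad\text{or}\quad\beta_i=d^\mu(y_i\mid y_{p(i)})\ \text{ with }t_{p(i)}<t_i .$$
If piece $i$ runs backward, then $p(i)=i+1$.

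Next, $\alpha_1=n\,d^\pi(y_1)$. For $i\ge2$, we have $\alpha_i=d^\pi(y_i\mid y_{i-1})$ if piece $i-1$ runs forward. Otherwise $\alpha_i$ has one of the two forms of $\beta_i$. Rare states satisfy $n\,d^\mu(y)\le1$, so $\alpha_i\le1$ for all $i\ge2$.

The parent map $p$ makes $\{1,\dots,j\}$ a forest, because parents have earlier times. Take any vertex $i$ of a tree, and sum the product of the tree's $\beta$-factors over all its states except $y_i$. By the Chapman–Kolmogorov equation, the result is at most $n\,d^\mu(y_i)$.

Order the trees by their smallest indices. If $i\ge2$ is the smallest index of its tree, then $i-1$ belongs to an earlier tree. So piece $i-1$ runs forward, and $\alpha_i=d^\pi(y_i|y_{i-1})$. Keep $\alpha_1$ and these factors, and bound every other $\alpha_i$ by one.

Now sum out the trees from last to first. Each tree other than the first contributes at most
$$\sum_{y\text{ rare}}n\,d^\mu(y)\,d^\pi(y\mid y_{i-1})\le1 .$$
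The first contributes at most $\sum_{y\text{ rare}}n\,d^\mu(y)\cdot n\,d^\pi(y)\le n$. This proves the bound used in Step 4. $\square$

## D Proofs for the Asymptotic Analysis

### D.1 Proof of Corollary 1

Statement 1 implies statement 2 by Lemma 2, Theorem 1 and Markov's inequality. Statement 2 clearly implies statement 3.

Assume statement 3, so that for some constant $a$, $n=\lceil(TB/\varepsilon')^a\rceil$ trajectories give error below $\varepsilon'$. Take $\varepsilon'=\varepsilon/(12T^2)$ and $B=(CT/\varepsilon)^8$. If $C$ is large in terms of $a$, this $B$ exceeds the one in Theorem 2. Since $3/8>1/3$, that theorem forces $K(\varepsilon)\le360T^3n/\varepsilon$, which is polynomial. $\square$

### D.2 Proof of Corollary 2

Fix $\varepsilon,\delta>0$ and let $T$ be large. The choice $Z=\{s_1\}$ gives $N(\varepsilon)\le e^{(c_\rho+\delta)T}$.

If $c_s<\infty$, we may instead take $Z=\{s:d^\mu(s)\ge e^{-(c_s+\delta)T}\}$. With target probability at least $1-\varepsilon$, every segment is then a single step, and every factor of $W_I$ is at most $e^{(c_s+2\delta)T}$. Hence $N(\varepsilon)\le e^{(\min\{c_\rho,c_s\}+2\delta)T}$. The first claim follows from Lemma 2 and Theorem 1, since $\varepsilon$ and $\delta$ are arbitrary.

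For the second claim, apply Lemma 3 to the window $[1,T]$ with $q=1/2$. Here $x=720Tn=e^{(c+o(1))T}$, so the event in the lemma has probability tending to one. The lemma gives error $1/24$ with $B=O(T^8)$. $\square$
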